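# From symplectic rigidity to a timestep barrier for symplectic integrators of stiff systems with slowly varying frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Hamiltonian systems with a stiff quadratic potential whose frequencies, of size $1/\varepsilon$, are simple and not all constant. We study arbitrary symplectic one-step methods, with a small timestep $H$, that reproduce the slow variables and the adiabatic invariants to a small fixed tolerance on an open set of initial data containing all fast phases. No accuracy is required of these phases. Using Hofer's energy–capacity inequality, we show that (i) such a method must nevertheless reproduce the relative winding of the fast phases; (ii) one step costs at least $\log_2(H/\varepsilon)-C$ algebraic operations, explicit or implicit, so that a bounded cost forces $H=\mathcal O(\varepsilon)$. For polynomial potentials the logarithmic order is attained, whereas a reversible volume-preserving method needs only a bounded cost. For one fast degree of freedom and stable methods, convergence of the slow positions alone already implies the barrier.

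## 1 Introduction

This paper determines how much work a symplectic method needs in order to take coarse timesteps on the Hamiltonian system with energy

$$
\mathcal H(q,x,p,y)=\frac12|p|^2+\frac12|y|^2+V(q,x)+\frac1{2\varepsilon^2}\,x^TK(q)\,x . \tag{1}
$$

Here $(q,p)\in\mathbb R^{2d_s}$ are slow variables, $(x,y)\in\mathbb R^{2d_f}$ are fast variables, and $K(q)$ is positive definite with eigenvalues $\omega_j(q)^2$. The fast periods are of order $\varepsilon$, so the Verlet method needs a timestep $H=\mathcal O(\varepsilon)$. The fast variables cannot be discarded, because they exert a mean force of order one on the slow variables.

For constant $K$, impulse and trigonometric methods are able to combine symplecticity, coarse steps, and a cost per step independent of $\varepsilon$ [6, 10]. For variable $K$, Tao, Owhadi and Marsden [23] proposed a symplectic method whose steps use $\mathcal O(\log\varepsilon^{-1})$ matrix multiplications (their $\epsilon$ is our $\varepsilon^2$). They emphasized that symplecticity is hard to achieve even when $K$ is a scalar. This raises the question of whether the difficulty is intrinsic. Could a better implicit, variational or filtered scheme be symplectic, take coarse steps, and have a bounded cost?

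We show that it could not. Suppose that the frequencies are simple and that one of them varies. Call a method accurate if it reproduces the slow variables and the actions of the oscillators, up to a small fixed tolerance, for a ball of initial values of these quantities and all initial phases. For small $H$ and $\varepsilon$ we prove the following.

- An accurate symplectic method reproduces differences of fast phases, which are of size $1/\varepsilon$, between suitably chosen trajectories (Theorem 3.1).
- Consequently one step costs at least $\log_2(H/\varepsilon)-C$ algebraic operations. **An accurate symplectic method of bounded algebraic cost obeys the Verlet restriction $H=\mathcal O(\varepsilon)$** (Theorem 3.2). Implicit equations are allowed, and the coefficients may depend on $H$, $\varepsilon$ and the problem in any way.
- For polynomial $V$ and $K$, a cost $\mathcal O(1+\log(H/\varepsilon))$ suffices when $H\ge\varepsilon$. A bounded cost suffices if symplecticity is replaced by reversibility and volume preservation, or if the frequencies are constant (Theorem 3.3).

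When $d_f=1$, two further statements hold. For stable methods, uniform convergence of $q$ alone implies the barrier (Theorem 3.4). A method built from kicks and drifts that are symmetric in the fast variable needs at least $c/\varepsilon$ stages in total, whatever modified potentials it uses (Theorem 4.1).

The starting point is Lemma 3.1 of [23]. For a class of maps that are linear in the fast variables, it says that symplecticity ties the slow force to the $q$-derivative of the fast propagator. An error bound, however, gives no information on derivatives, and those of a long composition can be exponentially large. We therefore need a version of this link that survives uniform approximation. It comes from symplectic topology, applied on the covering space in which the fast phases are unwound.

The lower bounds concern exactly symplectic maps of the original phase space. They do not cover methods that carry extra variables or preserve a different two-form. They also do not treat the sine of an arbitrarily large argument as a single operation: they show that an operation of this kind cannot be avoided.

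## 2 The framework

All functions and maps are smooth. A map is symplectic if it pulls $\Omega=dq\wedge dp+dx\wedge dy$ back to itself; injectivity is not assumed. Positive constants $c,C$ may change from line to line. They never depend on $\varepsilon\in(0,1]$, on the timestep, on the tolerance, or on the method.

### 2.1 Slow state and fast phases

**Condition 2.1 (Simple frequencies).** On an open convex set $\mathcal Q\subset\mathbb R^{d_s}$, the symmetric matrix $K(q)$ has eigenvalues $\omega_j(q)^2$ with $0<\omega_1<\dots<\omega_{d_f}$.

Choose smooth orthonormal eigenvectors $\mathbf e_j(q)$, and let $S(q)$ have rows $\omega_j^{1/2}\mathbf e_j^T$. As in [10, Ch. XIV], define

$$
\zeta=S^{-T}y+\mathrm i\,\varepsilon^{-1}Sx,\qquad \zeta_j=\sqrt{2I_j}\,\exp(\mathrm i\theta_j),\qquad \hat p_l=p_l-y^TS^{-1}(\partial_lS)\,x . \tag{2}
$$

Then $p\cdot dq+y\cdot dx=\hat p\cdot dq+\varepsilon\operatorname{Re}\zeta\cdot d\operatorname{Im}\zeta$. Hence, where all the actions $I_j$ are positive,

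$$
\Omega=dq\wedge d\hat p+\varepsilon\,d\theta\wedge dI . \tag{3}
$$

We call $b(X)=(q,\hat p,I)$ the *slow state* of $X=(q,x,p,y)$. Notice that $\hat p=p+\mathcal O(\varepsilon)$ when $q$ and $I$ range over compact sets. For a set $A$ of slow states, write $\mathcal T(A)=b^{-1}(A)$. If the actions are positive on $A$, this is the product of $A$ with the torus of phases.

The limit dynamics is generated by

$$
\mathcal H_0(b)=\tfrac12|\hat p|^2+V(q,0)+I\cdot\omega(q).
$$

Its flow on slow states, denoted by $\varphi^t$, solves

$$
\dot q=\hat p,\qquad \dot{\hat p}=-\nabla_qV(q,0)-\sum_jI_j\nabla\omega_j(q),\qquad \dot I=0 . \tag{4}
$$

Along it, the phases advance by $\Theta^t(b)/\varepsilon$, where

$$
\Theta^t(b)=\int_0^t\omega\big(q(\varphi^sb)\big)\,ds .
$$

Let $X(t)$ be the exact solution of (1) starting at $X$. The next lemma is classical, and we include its short proof.

**Lemma 2.1.** *Assume Condition 2.1. Let $A$ be a compact set of slow states, zero actions allowed, whose trajectories under (4) exist and stay over $\mathcal Q$ on $[0,T]$. For small $\varepsilon$,*

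$$
|b(X(t))-\varphi^t(b(X))|\le C\varepsilon\qquad(X\in\mathcal T(A),\ 0\le t\le T).
$$

*Proof.* In the coordinates $(q,\hat p,\zeta)$ we have $\mathcal H=\mathcal H_0+\varepsilon\mathcal H_1+\varepsilon^2\mathcal H_2$. The function $\mathcal H_1$ is a polynomial in $\zeta,\bar\zeta$ with terms of degrees one and two. The derivatives of $\mathcal H_2$ are bounded on compact sets, uniformly in $\varepsilon$. While the slow state stays in a compact neighborhood of the limit trajectories, the first two equations of (4) hold up to $\mathcal O(\varepsilon)$, and

$$
\dot\zeta_j=\mathrm i\varepsilon^{-1}\omega_j\zeta_j+\mathcal O(1),\qquad \dot I_j=-\partial_{\theta_j}\mathcal H_1+\mathcal O(\varepsilon).
$$

Here $\partial_{\theta_j}$ is the generator of rotations of $\zeta_j$, which is smooth also at $\zeta_j=0$.

Each term of $\partial_{\theta_j}\mathcal H_1$ has the form $a(q,\hat p)\,m$. Up to conjugation, $m$ is $\zeta_k$, or $\zeta_k\zeta_l$, or $\zeta_k\bar\zeta_l$ with $k\ne l$. Thus $\dot m=\mathrm i\varepsilon^{-1}\lambda m+\mathcal O(1)$, where $\lambda$ is $\omega_k$, $\omega_k+\omega_l$ or $\omega_k-\omega_l$, and is bounded away from zero. Therefore

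$$
a\,m=\frac d{dt}\Big(\frac{\varepsilon\,a\,m}{\mathrm i\lambda}\Big)+\mathcal O(\varepsilon),
$$

and $I(t)=I(0)+\mathcal O(\varepsilon)$. Gronwall's inequality now gives the estimate, and shows that the neighborhood is never left. $\square$

For the rest of the paper, fix $T>0$ and a closed Euclidean ball $B$ of slow states, with center $b_*$ and radius $R$. We require that the actions be positive on $B$, and that its trajectories under (4) exist and stay over $\mathcal Q$ on $[0,T]$. We write $\lambda B$ for the concentric ball of radius $\lambda R$.

**Condition 2.2 (A varying frequency).** Some $\omega_j(q)$ is not constant on $\frac12B$.

### 2.2 Accuracy, oscillation and cost

A map $\Psi$ defined near $\mathcal T(B)$ is *$\delta$-accurate at time $t$* if

$$
|b(\Psi X)-b(X(t))|\le\delta\qquad\text{for all }X\in\mathcal T(B). \tag{5}
$$

Nothing is required of the phases of $\Psi X$.

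A *method with timestep $H$* consists of maps $\Phi_1,\dots,\Phi_N$ on open sets, and times $0=t_0<\dots<t_N\le T$ with $t_k-t_{k-1}\le H$ and $T-t_N\le H$. It is symplectic if every $\Phi_k$ is. It is $\delta$-accurate if every

$$
\Psi_k=\Phi_k\circ\dots\circ\Phi_1
$$

is $\delta$-accurate at time $t_k$. We put $\Psi_0=\mathrm{id}$. The usual case is $\Phi_k=\Phi$ and $t_k=kH$.

The *oscillation number* $\nu(\Phi)$ is the supremum of the number of sign changes of

$$
X\mapsto \mathbf e^Tx(\Phi X)
$$

along a straight segment in the domain of $\Phi$, taken over all such segments and all $\mathbf e\in\mathbb R^{d_f}$. It does not refer to any model of computation.

We say that $\Phi$ has *algebraic cost at most $s$* if there are a smooth function $w(X)\in\mathbb R^s$ and polynomials $f=(f_1,\dots,f_s)$ of degree at most two such that

$$
f(X,w(X))=0,\qquad \det\partial_wf(X,w(X))\neq0, \tag{6}
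$$

and $\Phi(X)$ is an affine function of $(X,w(X))$. All coefficients are arbitrary real numbers. Linear operations are therefore free. A multiplication, a division, or the square root of a positive number costs one. A nonsingular implicit polynomial system costs its number of unknowns once it is written in quadratic form. Costs add under composition.

**Lemma 2.2.** *If $\Phi$ has algebraic cost at most $s$, then $\nu(\Phi)\le2^s$.*

*Proof.* Parametrize a segment affinely by $r$, and let $h(r)=\mathbf e^Tx(\Phi X_r)$ change sign $m$ times. By Sard's theorem, there is a small regular value $a$ that $h$ takes at least $m$ times. Each such point gives a solution $(r,w)$ of the $s$ equations (6) and one affine equation. The Jacobian determinant of this system is $\pm h'(r)\det\partial_wf\neq0$. By Bézout's theorem there are at most $2^s$ nonsingular solutions. $\square$

**Remark 2.1.** The oscillation number is also uniformly bounded on any family of maps definable in an o-minimal structure, by uniform finiteness [5]. This covers a fixed formula with arbitrary real coefficients that uses $\exp$, $\log$, and analytic functions restricted to fixed compact boxes.

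### 2.3 Two reference integrators

The following schemes are elementary variants of known constructions (see Section 5). They serve only to show that the lower bound is sharp. Each step passes to the coordinates (2), performs the stated update, and passes back.

**Integrator 1.** Fix an integer $n\ge0$. Set $q'=q+H\hat p$ and $\kappa_j=H\omega_j(q')/(2^{n+1}\varepsilon)$, and then

$$
\hat p'=\hat p-H\nabla_qV(q',0)-H\sum_j\frac{I_j\nabla\omega_j(q')}{1+\kappa_j^2},\qquad
\zeta_j'=\Big(\frac{1+\mathrm i\kappa_j}{1-\mathrm i\kappa_j}\Big)^{2^n}\zeta_j . \tag{7}
$$

The power is computed by $n$ squarings.

**Integrator 2.** Advance $(q,\hat p)$ by one Störmer–Verlet step for (4), and set $\zeta'=\zeta$.

## 3 Analysis

### 3.1 Rigidity of the fast phases

We use one result from symplectic topology.

**Hofer's inequality** ([11]; see also [12, Ch. 5]). *Let $F:[0,1]\times\mathbb R^{2d}\to\mathbb R$ be a compactly supported Hamiltonian on standard symplectic space. If its time-one map moves a Euclidean ball of radius $\rho$ off itself, then $2\sup|F|\ge\pi\rho^2$.*

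Put $\psi=\varepsilon\theta$. By (3), we may regard $\mathcal T(B)$ as a subset of

$$
M=\mathbb R^{2d_s+d_f}\times(\mathbb R/2\pi\varepsilon\mathbb Z)^{d_f},\qquad \Omega=dq\wedge d\hat p+d\psi\wedge dI .
$$

The tori in $M$ shrink with $\varepsilon$. The universal cover of $M$, however, is the standard space $\mathbb R^{2d}$, with $d=d_s+d_f$, for every $\varepsilon$.

In the next three lemmas, $G$ is a symplectic map from a neighborhood of $\mathcal T(B)$ to $M$ such that

$$
|b(GX)-b(X)|\le\sigma\qquad\text{on }\mathcal T(B). \tag{8}
$$

The positive numbers $\sigma$ and $\varepsilon$ lie below a threshold that depends only on $R$ and the dimensions. In particular, $\sigma<R/16$.

**Lemma 3.1.** *Every point of $\mathcal T(\frac{15}{16}B)$ has exactly one preimage under $G$ in $\mathcal T(B)$, and this preimage depends continuously on the point.*

*Proof.* Let $U=\{|b-b_*|<R-\sigma\}\subset M$ and $U'=G^{-1}(U)\cap\mathcal T(B)$. By (8), $U'$ is nonempty and does not meet the boundary of $\mathcal T(B)$. Thus $G:U'\to U$ is a proper local diffeomorphism. Since $U$ is connected, it is a covering with some finite number $k\ge1$ of sheets. Its Jacobian determinant is one, so

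$$
k=\frac{\operatorname{vol}U'}{\operatorname{vol}U}\le\Big(\frac R{R-\sigma}\Big)^{2d_s+d_f}<2 . \qquad\square
$$

Fix a lift $\tilde G:B\times\mathbb R^{d_f}\to\mathbb R^{2d}$ of $G$. For a compactly supported function $u$ on $M$, let $\phi_u^t$ be its Hamiltonian flow, lifted to $\mathbb R^{2d}$.

**Lemma 3.2.** *Let $u=u(b)$ be supported in $\frac78B$ and have Lipschitz constant at most $\Lambda>0$. Set $v=u\circ G$ on $\mathcal T(B)$ and $v=0$ elsewhere. Then*

$$
\tilde G\circ\phi_v^t=\phi_u^t\circ\tilde G\qquad\text{on }B\times\mathbb R^{d_f}. \tag{9}
$$

*Moreover, every closed ball in $\mathbb R^{2d}$ of radius $\rho=\sqrt{\Lambda\sigma}$ contains points $Z,Z'$ with $\phi_v^1(Z)=\phi_u^1(Z')$.*

*Proof.* By (8), $v$ is supported in $\mathcal T(\frac{15}{16}B)$. It is therefore smooth, and its flow preserves $B\times\mathbb R^{d_f}$. The symplectic map $\tilde G$ takes trajectories of $v=u\circ\tilde G$ to trajectories of $u$. This proves (9).

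Again by (8), $|v-u|\le\Lambda\sigma$ everywhere. The isotopy $\chi^t=(\phi_u^t)^{-1}\circ\phi_v^t$ is generated by $F_t=(v-u)\circ\phi_u^t$, so $|F|\le\Lambda\sigma$.

Let $D$ be the given ball. Multiply $F$ by a compactly supported cutoff, with values in $[0,1]$, that equals one near $\bigcup_{0\le t\le1}\chi^t(D)$. This leaves the motion of $D$ unchanged. Since $2\Lambda\sigma<\pi\rho^2$, Hofer's inequality gives a point $Z\in D$ with $Z'=\chi^1(Z)\in D$. $\square$

**Lemma 3.3.** *The torus-valued function $\psi\circ G-\psi$ has a continuous lift $g:\mathcal T(B)\to\mathbb R^{d_f}$. If $b_1,b_2\in\frac12B$ have the same actions, there are $X_1,X_2\in\mathcal T(\frac34B)$ with*

$$
|b(X_i)-b_i|\le C\sqrt\sigma\quad(i=1,2),\qquad |g(X_2)-g(X_1)|\le C\sqrt\sigma .
$$

*Proof.* Fix a cutoff $\beta(b)$ that equals one on $\frac34B$ and is supported in $\frac78B$. We apply Lemma 3.2 to functions $u=\beta\ell$, where $\ell$ is affine, $\ell(b_*)=0$, and $|\nabla\ell|\le\max(2,R)$. These functions have a common Lipschitz constant $\Lambda$. With $\rho=\sqrt{\Lambda\sigma}$, we may assume

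$$
\rho+\sigma<R/4,\qquad 2\rho<1,\qquad 2\pi\varepsilon\le1 .
$$

*Existence of the lift.* There is an integer matrix $L$, describing the action of $G$ on fundamental groups, such that

$$
\tilde G(b,\psi+2\pi\varepsilon k)=\tilde G(b,\psi)+(0,2\pi\varepsilon Lk)\qquad(k\in\mathbb Z^{d_f}).
$$

By Lemma 3.1, every loop in the torus over $b_*$ is the image of a loop in $\mathcal T(B)$. Hence $L$ maps $\mathbb Z^{d_f}$ onto itself, and $L^{-1}$ is an integer matrix.

Choose $a\in[1,2]\cap2\pi\varepsilon\mathbb Z$, and take $\ell=a(I_j-I_{*,j})$. Over the interior of $\frac34B$, the map $\phi_u^1$ is the translation by $(0,a\mathbf 1_j)$, where $\mathbf 1_j$ is the $j$th coordinate vector. Apply Lemma 3.2 to the ball centered at $(b_*,0)$, and put

$$
Y=\phi_v^1(Z)=Z'+(0,a\mathbf 1_j).
$$

By (9),

$$
\tilde G(Y)=\tilde G(Z)+(0,a\mathbf 1_j)=\tilde G\big(Z+(0,aL^{-1}\mathbf 1_j)\big).
$$

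This point lies over $\frac34B$. Lemma 3.1 and the invertibility of $L$ therefore imply $Y=Z+(0,aL^{-1}\mathbf 1_j)$. It follows that

$$
|L^{-1}\mathbf 1_j-\mathbf 1_j|=|Z'-Z|/a\le2\rho<1 .
$$

The vector on the left has integer entries, so it vanishes. Thus $L$ is the identity, and $g=\psi\circ\tilde G-\psi$ descends to $\mathcal T(B)$.

*The estimate.* Now let $\ell$ be the affine function of $(q,\hat p)$ whose time-one flow is the translation by $b_2-b_1$. It exists because $b_1$ and $b_2$ have the same actions. Apply Lemma 3.2 to the ball centered at $(b_1,0)$, and again put $Y=\phi_v^1(Z)$.

The slow states of $Z'$ and $\tilde G(Z)$ are within $\rho+\sigma<R/4$ of $b_1$. Their trajectories under $\phi_u^t$, for $0\le t\le1$, therefore stay over the interior of $\frac34B$, where $u=\ell$. Consequently

$$
Y=Z'+(b_2-b_1,0),\qquad \tilde G(Y)=\tilde G(Z)+(b_2-b_1,0).
$$

Comparing $\psi$-components gives $\psi(Z')+g(Y)=\psi(Z)+g(Z)$. Hence $|g(Y)-g(Z)|\le2\rho$. Take for $X_1$ and $X_2$ the projections of $Z$ and $Y$. Their slow states are within $\rho$ of $b_1$ and $b_2$. $\square$

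**Theorem 3.1 (Phase rigidity).** *Assume Condition 2.1. There are $\delta_0,C>0$, depending only on $V,K,B,T$, with the following property. Let $\varepsilon,\delta\le\delta_0$, and let $\Psi$ be symplectic and $\delta$-accurate at a time $t\in[0,T]$.*

*Then the phase advance $\theta\circ\Psi-\theta$ has a continuous lift $W:\mathcal T(B)\to\mathbb R^{d_f}$. For any $b_1,b_2\in\frac12B$ with the same actions, there are $X_1,X_2\in\mathcal T(\frac34B)$ such that $|b(X_i)-b_i|\le C\sqrt{\delta+\varepsilon}$ and*

$$
\left|W(X_2)-W(X_1)-\frac{\Theta^t(b_2)-\Theta^t(b_1)}\varepsilon\right|\le\frac{C\sqrt{\delta+\varepsilon}}\varepsilon . \tag{10}
$$

*Proof.* The flow of $\mathcal H_0$ is the symplectic map

$$
E^t(b,\psi)=\big(\varphi^tb,\ \psi+\Theta^t(b)\big).
$$

By (5) and Lemma 2.1, $b(\Psi X)$ is within $\delta+C\varepsilon$ of $\varphi^t(b(X))$. For small $\delta_0$, the actions of $\Psi X$ are therefore positive, and $G=E^{-t}\circ\Psi$ is defined. The maps $\varphi^{-t}$ have uniformly bounded derivatives near $\varphi^t(B)$, so $G$ satisfies (8) with $\sigma=C(\delta+\varepsilon)$.

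Let $g$ be given by Lemma 3.3. Since $\Psi=E^t\circ G$, a lift of the phase advance is

$$
W(X)=\varepsilon^{-1}\big(g(X)+\Theta^t(b(GX))\big).
$$

Now (10) follows from Lemma 3.3, from (8), and from the Lipschitz continuity of $\Theta^t$. $\blacksquare$

### 3.2 The timestep barrier

Consider a $\delta$-accurate symplectic method. Let $W_k$ be the lift that Theorem 3.1 associates with $\Psi_k$, and let $W_0=0$. We first bound the relative winding that a single step can produce.

**Lemma 3.4.** *If $\delta$ and $\varepsilon$ are small enough, then for all $k\ge1$ and all $X_1,X_2\in\mathcal T(\frac34B)$,*

$$
\big|(W_k-W_{k-1})(X_2)-(W_k-W_{k-1})(X_1)\big|\le C\big(\nu(\Phi_k)+1\big).
$$

*Proof.* Write $t=t_{k-1}$ and $\nu=\nu(\Phi_k)$, which we may assume finite. Set

$$
\mathcal A=\mathcal T\big(\varphi^t(\tfrac78B)\big),\qquad \mathcal A'=\mathcal T\big(\varphi^t(\tfrac{15}{16}B)\big).
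$$

Apply (8) and Lemma 3.1 to $G=E^{-t}\circ\Psi_{k-1}$. They show that $\Psi_{k-1}X_1$ and $\Psi_{k-1}X_2$ lie in $\mathcal A$. They also show that each $Y\in\mathcal A'$ equals $\Psi_{k-1}X$ for a unique $X\in\mathcal T(B)$, which depends continuously on $Y$. Thus $\Phi_k$ is defined on $\mathcal A'$, and

$$
\Delta(Y)=(W_k-W_{k-1})(X)
$$

is a continuous lift of $\theta\circ\Phi_k-\theta$ there. Accuracy at $t_{k-1}$ and $t_k$, together with Lemma 2.1, gives

$$
\big|b(\Phi_kY)-\varphi^{t_k-t_{k-1}}(b(Y))\big|\le C(\delta+\varepsilon)\qquad(Y\in\mathcal A'). \tag{11}
$$

Any two points of $\mathcal A$ are joined in $\mathcal A$ by a path of length at most $C$ in the coordinates $(b,\theta)$. For this, combine the image under $\varphi^t$ of a segment with a shortest path in the torus.

The change of coordinates between $(b,\theta)$ and $(q,p,x/\varepsilon,y)$ has bounded derivatives in both directions near $\mathcal A'$. The set $\mathcal A$ stays a positive distance from the complement of $\mathcal A'$. Both facts are uniform in $\varepsilon$ and $t$. For a small fixed $\eta$, the path can therefore be replaced by at most $C/\eta$ straight segments contained in $\mathcal A'$, on each of which $(b,\theta)$ varies by at most $\eta$. Segments in the scaled coordinates are also segments in the original ones.

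Fix one such segment and an index $j$, and use primes for the coordinates of $\Phi_kY$. By (11), $q'$ varies along the segment by at most $C(\eta+\delta+\varepsilon)$. Let $\mathbf e$ be the value of $\mathbf e_j(q')$ at one endpoint. From (2),

$$
\frac{\mathbf e^Tx'}\varepsilon
=\sum_l\mathbf e^T\mathbf e_l(q')\sqrt{\frac{2I_l'}{\omega_l(q')}}\,\sin\theta_l'
=\sqrt{\frac{2I_j'}{\omega_j(q')}}\,\sin\theta_j'+\mathcal O(\eta+\delta+\varepsilon).
$$

The last square root is bounded below. Choose $\eta\le1$, and then $\delta$ and $\varepsilon$, small enough that $\mathbf e^Tx'$ has the sign of $\sin\theta_j'$ whenever $\theta_j'\in\frac\pi2+\pi\mathbb Z$.

Suppose that the lifted angle $\theta_j'=\theta_j+\Delta_j$ changed by more than $\pi(\nu+2)$ between the endpoints. It would pass, in order, through $\nu+2$ consecutive points of $\frac\pi2+\pi\mathbb Z$. This would give $\nu+1$ sign changes of $\mathbf e^Tx'$, which is impossible. Hence $\Delta_j$ changes by at most $\pi(\nu+2)+1$ on each segment. Summing over the segments and over $j$ proves the lemma. $\square$

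**Theorem 3.2 (Timestep barrier).** *Assume Conditions 2.1 and 2.2. There are $\delta_0,c,C>0$, depending only on $V,K,B,T$, such that for $\varepsilon,H\le\delta_0$ every $\delta_0$-accurate symplectic method satisfies*

$$
\sum_{k=1}^N\big(\nu(\Phi_k)+1\big)\ge\frac c\varepsilon . \tag{12}
$$

*In particular, if $\Phi_k=\Phi$ and $t_k=kH$, then $\nu(\Phi)+1\ge cH/\varepsilon$. If this $\Phi$ has algebraic cost at most $s$, then*

$$
H\le C\,2^s\varepsilon\qquad\text{and}\qquad s\ge\log_2(H/\varepsilon)-C . \tag{13}
$$

*Proof.* By Condition 2.2, there are an index $j$ and points $b_1,b_2\in\frac12B$, both with the actions of $b_*$, such that $\omega_j(q_2)-\omega_j(q_1)=2\gamma>0$. Choose $\tau\in(0,T]$ such that

$$
\Theta_j^t(b_2)-\Theta_j^t(b_1)\ge\gamma t\qquad(0\le t\le\tau).
$$

If $H\le\tau/2$, some time $t_m$ lies in $[\tau/2,\tau]$. For small $\delta_0$, Theorem 3.1 gives $X_1,X_2\in\mathcal T(\frac34B)$ with

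$$
|W_m(X_2)-W_m(X_1)|\ge\frac{\gamma\tau}{4\varepsilon}. \tag{14}
$$

Write $W_m=\sum_{k\le m}(W_k-W_{k-1})$ and apply Lemma 3.4 to each term. This proves (12). The other statements follow from $N\le T/H$ and Lemma 2.2. $\blacksquare$

**Remark 3.1.** The tolerance $\delta_0$ does not depend on the cost or on the number of steps. No consistency condition or bound on the derivatives of $\Phi_k$ is assumed. The proof works for any number of steps because phase advances add under composition, whereas degrees and Lipschitz constants multiply.

### 3.3 Sharpness

**Theorem 3.3.** *Assume Condition 2.1.*

1. *Integrator 1 is symplectic. It is $\delta$-accurate with $\delta=C\big(H+\varepsilon+(H/(2^n\varepsilon))^2\big)$, provided that this number is small enough.*
2. *Integrator 2 is reversible and preserves volume. For small $H$ and $\varepsilon$, it is $\delta$-accurate with $\delta=C(H^2+\varepsilon)$. It is symplectic if all frequencies are constant.*
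3. *If $V$ and $K$ are polynomials, the algebraic costs of Integrators 1 and 2 are at most $2d_fn+C$ and $C$, respectively.*

*Proof.* The update of $q$ in Integrator 1 is the time-one flow of $H|\hat p|^2/2$. By (3), the update (7) is the time-one flow of

$$
HV(q,0)+2^{n+1}\varepsilon\sum_jI_j\arctan\frac{H\omega_j(q)}{2^{n+1}\varepsilon}.
$$

The scheme is therefore symplectic. It conserves $I$. On $(q,\hat p)$ it is the symplectic Euler method for (4), with the force perturbed by $\mathcal O(\max_j\kappa_j^2)$. The discrete Gronwall inequality and Lemma 2.1 give the error bound.

For fixed $\zeta$, the Störmer–Verlet step preserves volume in $(q,\hat p)$. Hence Integrator 2 preserves volume. The reversal $(p,y)\mapsto(-p,-y)$ acts as $(\hat p,\zeta)\mapsto(-\hat p,-\bar\zeta)$, so reversibility is inherited from Störmer–Verlet. The error bound follows from its second order and Lemma 2.1. If the frequencies are constant, the step is the product of a symplectic map of $(q,\hat p)$ with the identity in $\zeta$.

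For polynomial data, an eigenpair is determined by the system $K\mathbf e=\lambda\mathbf e$, $\mathbf e^T\mathbf e=1$. This system is nonsingular because the eigenvalue is simple. The derivatives of the eigenpair solve linear systems with the same Jacobian. Apart from the squarings in (7), what remains is a fixed number of products, quotients and square roots. Each complex squaring costs two quadratic equations. $\blacksquare$

**Remark 3.2.** Let $V,K$ be polynomials satisfying Conditions 2.1 and 2.2. Fix a small tolerance $\delta$, and let $\varepsilon\le H\le c\delta$. Taking the least $n$ with $2^n\ge CH/(\varepsilon\sqrt\delta)$ shows that the minimal cost $s_{\min}$ of a $\delta$-accurate symplectic method with constant step $H$ satisfies

$$
\log_2\frac H\varepsilon-C\ \le\ s_{\min}\ \le\ 2d_f\log_2\frac H\varepsilon+d_f\log_2\frac1\delta+C .
$$

Without symplecticity, Integrator 2 makes the minimal cost bounded. Taking instead $n=0$ and $H=c\sqrt\delta\,\varepsilon$ shows that the order $1/\varepsilon$ in (12) is attained.

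### 3.4 Convergence on slow positions only

Uniform error bounds are often stated for positions only, under a boundedness assumption on the numerical solution. For one fast degree of freedom, this weaker requirement leads to the same barrier. Write $\|X\|_\varepsilon=|q|+|p|+|x|/\varepsilon+|y|$.

**Theorem 3.4.** *Let $d_f=1$, let $V$ be bounded below, and let $K$ be positive and nonconstant on $\mathbb R^{d_s}$. Let $\Phi^{(\alpha)}$ be a sequence of symplectic maps, associated with timesteps $H_\alpha\to0$ and parameters $\varepsilon_\alpha\to0$.*

*Suppose that for every $r>0$ the iterates $(\Phi^{(\alpha)})^kX$ with $\|X\|_{\varepsilon_\alpha}\le r$ and $kH_\alpha\le T$ are defined for large $\alpha$. Suppose also that, uniformly over these iterates,*

1. *their norms $\|\cdot\|_{\varepsilon_\alpha}$ remain bounded as $\alpha\to\infty$;*
2. *their errors in $q$ tend to zero as $\alpha\to\infty$.*

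*Then $\nu(\Phi^{(\alpha)})+1\ge cH_\alpha/\varepsilon_\alpha$ for all large $\alpha$.*

*Proof.* The flow (4) is complete, because conservation of $\mathcal H_0$ bounds $\hat p$. Choose a ball $B$ with positive actions and a time $0<T'\le T/2$ such that $\nabla\omega\ne0$ along all trajectories from $B$ up to time $T'$. Condition 2.2 holds for this ball. By Theorem 3.2, it suffices to show that the error in the whole slow state tends to zero, uniformly on $\mathcal T(B)$ and $[0,T']$.

Suppose it does not. By assumption 1 and Lemma 2.1, along a subsequence there are $X_\alpha\in\mathcal T(B)$ and $Y_\alpha=(\Phi^{(\alpha)})^{k_\alpha}X_\alpha$, with $k_\alpha H_\alpha\le T'$, such that

$$
k_\alpha H_\alpha\to t,\qquad b(X_\alpha)\to b,\qquad b(Y_\alpha)\to b'\ne\varphi^tb .
$$

For $s\in[0,T/2]$, advance $Y_\alpha$ by $\lfloor s/H_\alpha\rfloor$ further steps. The result lies on the numerical trajectory from $X_\alpha$, and also on the one from $Y_\alpha$. Applying assumption 2 and Lemma 2.1 to both trajectories gives

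$$
q(\varphi^sb')=q(\varphi^s\varphi^tb)\qquad(0\le s\le T/2).
$$

The values and first derivatives at $s=0$ show that $b'$ and $\varphi^tb$ have the same $q$ and $\hat p$. By (4), the second derivatives give $(I'-I)\nabla\omega(q)=0$. Hence $I'=I$ and $b'=\varphi^tb$, a contradiction. $\blacksquare$

### 3.5 What a method of bounded cost computes

For a fixed number of steps, an elementary argument describes how a symplectic method of bounded cost fails. It makes no assumption on the Hamiltonian. Let $\mathcal C_r$ be the cube on which all components of $(q,p,x/\varepsilon,y)$ have absolute value less than $r$.

**Theorem 3.5.** *Let $\Psi:\mathcal C_r\to\mathcal C_{r'}$ be symplectic, with algebraic cost at most $s$. Let $F(X)$ be a component of $q(\Psi X)$ or $p(\Psi X)$, and let $\bar F(q,p)$ be its average over the fast inputs. Then the average of $|F-\bar F|$ over $\mathcal C_r$ is at most $C2^s\varepsilon$, where $C$ depends only on $r$, $r'$ and the dimensions.*

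*Proof.* Work in the scaled coordinates $(q,p,z)$, where $z=(x/\varepsilon,y)$. Let $z_a^*$ be the input coordinate conjugate to $z_a$, and let $F^*$ be the output coordinate conjugate to $F$. Locally, both the inputs and the outputs are coordinate systems. Computing the Poisson bracket $\{F,z_a^*\}$ in each of them gives

$$
\Big|\frac{\partial F}{\partial z_a}\Big|=\varepsilon\Big|\frac{\partial z_a^*}{\partial F^*}\Big| .
$$

Let $\Gamma$ be the map obtained from $\Psi$ by replacing the output $F^*$ with the input $z_a^*$. Since $\det D\Psi=1$, we have $|\det D\Gamma|=|\partial z_a^*/\partial F^*|$.

A preimage of a regular value of $\Gamma$ gives a nonsingular solution of (6) together with $2d$ affine equations. By Bézout's theorem there are at most $2^s$ of them. Sard's theorem and the area formula yield

$$
\int_{\mathcal C_r}\Big|\frac{\partial F}{\partial z_a}\Big|\le\varepsilon\,2^s\,(2r)(2r')^{2d-1}.
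$$

Poincaré's inequality on the cube of the variables $z$ completes the proof. $\blacksquare$

Apply this to $\Psi=\Phi^N$, with $N$ and the cost of $\Phi$ fixed. If the numerical solutions stay in a fixed scaled cube, their slow variables become independent of the fast initial data, in the mean, as $\varepsilon\to0$. The method then cannot see how the force in (4) depends on $I$.

## 4 Examples

### 4.1 The case of implicit and filtered methods

Consider the test problem of [14, 23]:

$$
\mathcal H=\frac12p^2+\frac12y^2+(q^2+x^2-1)^2+\frac{(1+q^2)\,x^2}{2\varepsilon^2}. \tag{15}
$$

It satisfies Conditions 2.1 and 2.2 for every ball $B$ with positive action, and its potentials are as in Theorem 3.4. On (15), the following methods have bounded algebraic cost along any smooth branch where their implicit equations are nonsingular:

- symplectic Runge–Kutta and partitioned Runge–Kutta methods with a fixed number of stages;
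- variational integrators with fixed polynomial degree and quadrature, including the implicit–explicit method of [20];
- symplectic trigonometric methods based on a constant reference frequency, with arbitrary filters;
- fixed compositions of these methods.

For the third class, expressions such as $\sin(H\omega_0/\varepsilon)$ are merely coefficients. By Theorem 3.2, for small $H$ and $\varepsilon$, none of these methods is $\delta_0$-accurate unless $H=\mathcal O(\varepsilon)$. No fitting of the coefficients changes this conclusion.

Integrator 1 with $n=0$ displays the mechanism. Its rotation angle $2\arctan\kappa$ saturates as $H/\varepsilon$ grows. Symplecticity then multiplies the force $-I\nabla\omega$ by $1/(1+\kappa^2)$, which tends to zero.

### 4.2 The case of kicks and drifts

Let $d_f=1$. Call a map a *shear* if it has one of the following two properties:

- $x'=x$ everywhere, and $y'=y$ whenever $x=0$;
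- $y'=y$ everywhere, and $x'=x$ whenever $y=0$.

The kick generated by any potential that is even in $x$ is a shear. So is the drift generated by any function of $(p,y)$ that is even in $y$. These functions may be arbitrarily complicated and may depend on $H$ and $\varepsilon$.

**Theorem 4.1.** *In the setting of Theorem 3.2, let $d_f=1$, and let each $\Phi_k$ be a composition of $m_k$ shears. For small $\varepsilon$, we have $\sum_km_k\ge c/\varepsilon$.*

*Proof.* Put $z=y+\mathrm ix/\varepsilon$, and suppose $z\neq0$. A shear either fixes $z$ or keeps it in the same open half-plane bounded by a coordinate axis. Thus $z'/z\notin(-\infty,0]$, and the principal argument of $z'/z$ is continuous and less than $\pi$ in absolute value.

With $\mathbf e_1=1$, the numbers $\zeta$ and $z$ lie in the same quadrant, so $|\arg(\zeta/z)|<\pi/2$. Adding these arguments gives a lift of the phase advance of $\Psi_m$ that is bounded by $\pi(1+\sum_km_k)$. Any two lifts differ by a constant, because $\mathcal T(B)$ is connected. Now apply (14). $\blacksquare$

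On (15), this covers all kick–drift splittings with even potentials and kinetic energies. Examples are multiple time stepping with Verlet microsteps, and the flow-averaging integrators of [24] built on symplectic Euler. At fixed $H$, they need at least $c/\varepsilon$ stages to be accurate, while repeated squaring needs $\mathcal O(\log\varepsilon^{-1})$ operations.

### 4.3 The case of a magnetic mirror

Consider a charged particle with position $(x,\xi,q)$ and canonical momentum $(y,p_\xi,p)$. Take the vector potential $(0,\varepsilon^{-1}x\,\omega(q),0)$, with $\omega(q)=1+q^2$. The Hamiltonian is

$$
\frac12(y^2+p^2)+\frac12\big(p_\xi-\varepsilon^{-1}x\,\omega(q)\big)^2 .
$$

On the invariant set $p_\xi=0$, this is (1) with $V=0$ and $K=\omega^2$. To leading order, $I$ is the rescaled magnetic moment and $-I\omega'(q)$ is the mirror force.

Suppose that a symplectic particle integrator commutes with translations in $\xi$ and conserves $p_\xi$. Setting $\xi=p_\xi=0$ in its input gives a symplectic map of $(q,x,p,y)$ with no greater cost, whose iterates describe the reduced numerical motion. Theorem 3.2 applies to this map. Hence, at bounded cost and for small $H$, such an integrator can reproduce the mirror motion and the magnetic moment only if $H$ is at most a constant multiple of the gyroperiod.

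## 5 Related work

**Stiff integration:** The limit system (4) goes back to Rubin and Ungar [19] and Takens [22]; see also Bornemann [2]. The coordinates (2) and Lemma 2.1 belong to the theory presented in [10, Ch. XIV].

Le Bris and Legoll [14], and Dobson, Le Bris and Legoll [4], derive symplectic schemes from the Hamilton–Jacobi equation. The variable-frequency scheme in [4] enlarges the phase space and evaluates sines of state-dependent phases of size $H/\varepsilon$. Lubich and Weiss [17] prove $\mathcal O(H^2+\varepsilon)$ error bounds for mollified and projected impulse methods, with the fast flow supplied by microsteps or an adiabatic integrator. Tao, Owhadi and Marsden [23] compute the fast rotation by symplectic scaling and squaring. Integrator 1 combines their squaring idea with the coordinates (2); we do not use their error analysis. All of these methods compute the fast rotation in some way. Theorem 3.1 shows that an accurate symplectic method on the original phase space has to do so.

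For charged particles, the filtered variational integrator of Hairer, Lubich and Shi [9] takes coarse steps when the strong part of the field is constant. For varying fields, Ricketson and Chacón [18] add an effective force to an energy-conserving scheme. Xiao and Qin [25] and Lubich and Shi [16] treat the initial magnetic moment as a parameter, which is the idea behind Integrator 2.

**Negative results:** Difficulties of particular methods have long been known. Ascher and Reich [1] study the midpoint rule and its variants at coarse steps. Li, Abdulle and E [15] show that implicit methods can miss the effective dynamics of stiff stochastic systems. Hairer and Lubich [8] analyze the modified frequency and action of the Verlet method when $H$ is proportional to $\varepsilon$. General obstructions are known for combining symplecticity with exact energy conservation, beginning with Ge and Marsden [7]. We are not aware of an earlier restriction on timestep or cost that applies to all symplectic methods for (1).

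**Symplectic rigidity and complexity:** A qualitative form of Theorem 3.1 is suggested by the Eliashberg–Gromov theorem, according to which a diffeomorphism that is a uniform limit of symplectic diffeomorphisms is symplectic; see [12]. Comparing the flows of uniformly close Hamiltonians through an energy–capacity inequality, as in Lemma 3.2, is a standard device of $C^0$ symplectic topology [3, 13]. The use of Bézout's theorem to bound arithmetic cost is due to Strassen [21]. What is added here is the application of rigidity on the cover of the fast tori, where the estimates do not depend on $\varepsilon$, and its conversion into a lower bound that adds over timesteps.
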